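# Stable long step interior point method for convex quadratic programming in sparse factorization time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuenhofen and Bellavia solve any box-constrained convex quadratic program, feasible or not, in floating-point arithmetic with $O(\sqrt n\,L)$ matrix factorizations. Here $L$ is logarithmic in the data and the tolerance. We give a long step method with the same error bounds and the same order of precision. It reduces the barrier parameter by a freely chosen factor $\sigma$ per factorization, using nearly $n/\sigma$ updates of single coordinates. If the Newton matrix has order $d$ and treewidth below $w$, the expected number of operations is $\tilde O(d\,w^{\alpha-1}L)$, where $\alpha$ is the exponent of the matrix multiplication routine. This is the cost of $O(L)$ sparse factorizations. The best earlier exponent of $w$ known to us is $(\alpha+1)/2$, in exact arithmetic. For dense problems with polynomially bounded data and inverse tolerance, a constant number of factorizations suffices.

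## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ q(x):=\tfrac12x^{\mathsf T}Qx+c^{\mathsf T}x\quad\text{subject to}\quad\|Ax-b\|_2=\chi,\quad\|x\|_\infty\le1.\tag{boxQP}$$

Here $Q$ is symmetric positive semi-definite, $A\in\mathbb R^{m\times n}$, and $\chi$ is the unknown minimum of $\|Ax-b\|_2$ over the box. Let $x^\star$ be a minimizer. Linear and convex quadratic programs in standard form take this shape once a bound on a solution is known [1].

Given $0<\mathsf{tol}\le1/2$, we seek $x$ with

$$\|x\|_\infty<1,\qquad q(x)\le q(x^\star)+\mathsf{tol},\qquad\|Ax-b\|_2\le\chi+\mathsf{tol}.\tag{1}$$

Put $d=n+m$ and

$$L=\log_2\big(1+\|Q\|_F+\|c\|_2+\|A\|_F+\|b\|_2\big)+\log_2d-\log_2\mathsf{tol}.$$

The main result of Neuenhofen and Bellavia [1] is a short step method that attains (1) on every instance with $O(L)$-bit numbers. It solves $O(\sqrt n\,L)$ linear systems, each with a new matrix. They leave the stability of long step methods open.

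Two notions are needed to state our improvement.

The first describes the sparsity of $\begin{bmatrix}Q&A^{\mathsf T}\\A&0\end{bmatrix}$. A *dissection tree of width* $w\le d$ has index sets as nodes and $\{1,\dots,d\}$ as root. A node $V$ with $|V|\le w$ is a leaf, and its separator is $V$ itself. Any other node is partitioned into a separator of size at most $w$ and at most two children. Each child has size at most $2|V|/3$, and no nonzero entry joins two children. Such a tree exists whenever the treewidth is less than $w$ [11, Ch. 7]. We regard it as part of the input. The one-node tree with $w=d$ is always available, so no instance is excluded.

Second, we fix a routine that multiplies $k\times k$ matrices $X,Y$ in $O(k^\alpha)$ operations, where $2<\alpha\le3$. Its error must be at most $k^{O(1)}\varepsilon_{\rm mach}\|X\|\|Y\|$ whenever the unit round-off $\varepsilon_{\rm mach}$ is below an inverse polynomial in $k$. Ordinary multiplication qualifies. Such routines exist for every $\alpha$ above the exponent of matrix multiplication [8], for instance $\alpha=2.372$ [7].

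**Theorem 1.1.** *Choose any $\sigma\in\{1/2,1/4,1/8,\dots\}$. There is a constant $c_0$, depending only on the multiplication routine, such that the following hold for every instance whenever $\varepsilon_{\rm mach}\le(\sigma2^{-L})^{c_0}$.*

1. *Every vector returned by Algorithm 1 satisfies (1).*
2. *The algorithm computes $M=O\big(1+L/\log(1/\sigma)\big)$ factorizations.*
3. *Its expected number of operations is*
$$O\Big(M\Big[d\,w^{\alpha-1}\log^2\frac{2d}{w}+\frac{n\,w}{\sigma}\log^5\frac{2d}{\sigma}\Big]\Big).$$

Unlike the method of [1], ours is randomized, but the error bounds hold with certainty. It compares with earlier work as follows.

1. **Sparse problems.** For $\sigma=1/2$ the cost is $\tilde O(d\,w^{\alpha-1}L)$. Dong, Lee and Ye [3] obtained $\tilde O(nw^2L)$ for linear programs. Gu and Song [4] lowered the exponent of $w$ to $(\alpha+1)/2$, and Gu, Song and Zhang [5] reached that exponent for quadratic objectives. With $\alpha=2.372$, we replace $w^{1.686}$ by $w^{1.372}$, the exponent for one linear system. For linear programs, [3, 4] use the treewidth of $AA^{\mathsf T}$. The treewidth used here exceeds it by at most one.

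2. **Dense problems.** Jiang, Kyng and Zöcklein [2] recently solved linear programs with $O(L)$ dense inversions and $\tilde O(n^2L)$ further work. Take $w=d\ge2$ and $\sigma\approx d^{-\delta}$, for any fixed $\delta>0$. Then we need $O(L/\log d)$ factorizations and $\tilde O(d^{2+\delta}L)$ further work. If the data and $1/\mathsf{tol}$ are polynomially bounded, the number of factorizations is *constant*. For linear programs and $\alpha=3$, a logarithmic saving in the operation count is due to Anstreicher [13].

3. **Work per factorization.** We reuse one factorization for a whole long step, and the step needs $O(n\log^2n)$ coordinate updates in expectation when $\sigma=1/2$. The inner iteration of [2] needs $\tilde O(n^2)$ coordinate steps. This reduction is the main new ingredient, and it is what allows sparsity to be exploited. Reusing a factorization through quasi-Newton steps has so far led to worse bounds than Newton steps [14].

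4. **Stability.** As in [1], we assume nothing about rank, feasibility, strict complementarity or conditioning. The bounds in [3, 4, 5] count exact operations. Finite precision is analysed in [6] for dense linear programming, with bounds that involve a condition number and an inner radius.

Several ideas are borrowed. The penalty formulation and the use of error-reset steps come from [1]. Treating a long step as a nonlinear equation with a fixed matrix, and attacking it by random coordinate updates, comes from [2]. Iterating on pairs with a fixed product is also the basis of log-domain methods [16]. Multiplicative updates driven by unbiased estimates appear, for example, in [15]. Our factorization is a form of nested dissection [12]. Locating large coordinates by sketches arranged along the dissection tree is due to [3].

Section 2 presents the method. Section 3 treats exact arithmetic and Section 4 treats rounding errors. Most proofs are in Appendices A and B. Appendix C lists the method parameters.

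### 1.1 Notation

Products, quotients, roots and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. We put $N=2n$ and $\lambda=\log_2(2d/\sigma)$. The dissection tree has $h=O(\log(2d/w))$ levels. The symbol $\tilde O$ hides powers of $\log d$.

## 2 The Algorithm

**Functions.** For the small method parameter $\omega$ we minimize

$$q_\omega(x)=q(x)+\frac1{2\omega}\|Ax-b\|_2^2$$

over the box. Its gradient is $Hx+g$, where $H=Q+A^{\mathsf T}A/\omega$ and $g=c-A^{\mathsf T}b/\omega$. The matrix $H$ is never formed. With $C=\begin{bmatrix}I\\-I\end{bmatrix}$, the slacks of the box constraints are $p(x)=\mathbf 1+Cx\in\mathbb R^N$. Their multipliers are $\mu\in\mathbb R^N$.

**Spaces.** The wide neighborhood $\mathcal N(\tau,\nu)$ consists of all $(x,\mu)$ with

$$p(x)>0,\qquad p(x)\mu\ge\tau\mathbf 1,\qquad p(x)^{\mathsf T}\mu\le64N\tau,\qquad\|Hx+g-C^{\mathsf T}\mu\|_1\le\nu.$$

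The parameter $\nu$ absorbs rounding errors. At such a point define

$$s=\sqrt{\mu/p},\qquad v=\sqrt{p\mu/\tau},\qquad E=\operatorname{diag}\Big(\sqrt{s_i^2+s_{n+i}^2}\Big)_{i\le n},\qquad G=\operatorname{diag}(s)\,CE^{-1},$$

$$P=G\,(I+E^{-1}HE^{-1})^{-1}G^{\mathsf T}.$$

The matrix $G$ has orthonormal columns and one nonzero per row. Therefore

$$v\ge\mathbf 1,\qquad\|v\|_2^2\le64N,\qquad P=P^{\mathsf T},\qquad0\preceq P\preceq I.\tag{2}$$

Each $\eta\in\mathbb R^N$ determines a candidate for the next iterate:

$$\xi=(I+E^{-1}HE^{-1})^{-1}G^{\mathsf T}\eta,\qquad x^+=x+\sqrt\tau\,E^{-1}\xi,\qquad\mu^+=\mu+\sqrt\tau\,s\,(\eta-G\xi).\tag{3}$$

**Factorization.** The inverse in (3) is the leading $n\times n$ block of $K^{-1}$, where

$$K=\begin{bmatrix}I+E^{-1}QE^{-1}&\hat A^{\mathsf T}\\-\hat A&I\end{bmatrix},\qquad\hat A=\omega^{-1/2}AE^{-1}.$$

Since $K+K^{\mathsf T}\succeq2I$, all principal submatrices of $K$ are invertible. For a node $V$ with separator $S$ and remainder $R=V\setminus S$, put

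$$X_V=K_{RR}^{-1}K_{RS},\qquad Y_V=K_{SR}K_{RR}^{-1},\qquad\Sigma_V=K_{SS}-K_{SR}X_V.$$

By a *factorization* we mean the computation of all $X_V,Y_V,\Sigma_V^{-1}$. They satisfy

$$K^{-1}=\sum_V\begin{bmatrix}-X_V\\I\end{bmatrix}\Sigma_V^{-1}\begin{bmatrix}-Y_V&I\end{bmatrix},\tag{4}$$

where each term is padded with zeros outside $V\times V$.

Let $I_V=\{i,\,n+i: i\in V,\ i\le n\}$. Multiplying (4) by $[G\ \ 0]$ on the left and by its transpose on the right gives

$$P=\sum_VU_VW_V.\tag{5}$$

Here $U_V$ and $W_V^{\mathsf T}$ have at most $w$ columns and vanish outside the rows $I_V$. Terms with empty $I_V$ are dropped. Each coordinate lies in at most $h$ sets $I_V$.

**Working strategy of the algorithm.** The outer method factorizes once and then makes random trials until a candidate passes a test.

> **Algorithm 1 (Interior point method)**
>
> *Initialization*
> 1. Compute the parameters of Appendix C. Set $x=0$, $\mu=2\tau_A\mathbf 1+Cg/2$, $\tau=\tau_A$.
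>
> *Path-following.* While $\tau>\tau_E$, do steps 2–4.
>
> 2. Form $K$ and compute its factorization.
> 3. Obtain $\eta$ from Algorithm 2 and form the candidate (3). Repeat with fresh random choices until a trial is completed and its candidate satisfies
> $$p(x^+)>0,\qquad p(x^+)\mu^+\ge2\sigma\tau\mathbf 1,\qquad p(x^+)^{\mathsf T}\mu^+\le32N\sigma\tau.\tag{6}$$
> 4. Set $(x,\mu,\tau)=(x^+,\mu^+,\sigma\tau)$.
>
> *Termination*
>
> 5. Return $x$.

The state of a trial is a positive vector $y\in\mathbb R^N$. It determines

$$z=\frac{4\sigma}{y},\qquad\eta=y+z-2v,\qquad r=v+P\eta-y,\qquad\rho=\mathbf 1+4(y+z)+\frac{128}{\sigma}r^2.\tag{7}$$

The pair $(y,z)$ is a proposal for the scaled slacks and multipliers, and $r$ measures its infeasibility. We do not try to drive $r$ to zero. We only keep its *average* over the trial small, and we remove the remaining error by mixing in the current iterate.

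> **Algorithm 2 (Trial)**
>
> 1. Set $y=\mathbf 1$. For $j=0,\dots,T-1$, do steps 2–4, called *round* $j$.
> 2. Let $\eta^{(j)}$ be the current $\eta$, and let $k_i=\min\{D,\lceil2\rho_i\rceil\}$.
> 3. Draw $\vartheta$ uniformly from $\{1,\dots,D\}$. Simultaneously for all $i$ with $k_i\ge\vartheta$, replace $y_i$ by $y_i(1+r_i/k_i)$.
> 4. Abandon the trial if some $y_i$ leaves $[\sigma/\Lambda,4\Lambda]$ or the search budget below is exceeded.
> 5. Return $\bar\eta=\dfrac1{D(t+3\ell)}\displaystyle\sum_{j<T}\eta^{(j)}$.

The vectors $r,\rho,k$ are not stored. We store $y$ and all $\psi_V=W_V\eta$, and evaluate single entries of $r$ from (5). The updates of a round are computed from the old state and then applied in a fixed order. The sum in step 5 is accumulated by recording when each coordinate last changed.

**Finding the coordinates.** We build a binary *search tree* of subsets of $\{1,\dots,N\}$. Split each $I_V$ into the coordinates of the separator and the rest. Split the rest according to the children of $V$, and halve the separator part repeatedly. Remove empty sets and repetitions. The result has at most $2N$ nodes on $h'=O(\log2d)$ levels. Its leaves are the single coordinates, and every nonempty $I_V$ is a node.

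Each trial draws a $k_\Phi\times N$ matrix $\Phi$ of independent random signs. For a node $J$, let $\Phi_J$ consist of the columns in $J$. We estimate $\sum_{i\in J}\rho_i$ by

$$\hat m_J=|J|+4\sum_{i\in J}(y_i+z_i)+\frac{128}{\sigma k_\Phi}\|\Phi_Jr_J\|_2^2.\tag{8}$$

Step 3 starts at the root and *opens* a node if $12\hat m_J\ge\vartheta$. The children of an opened node are examined in the same way. At an opened leaf $i$ we evaluate $k_i$ and compare it with $\vartheta$. The search budget is $240h'T$ opened nodes per trial.

**Complexity.** The outer loop runs

$$M=\left\lceil\frac{\log(\tau_A/\tau_E)}{\log(1/\sigma)}\right\rceil=O\Big(1+\frac L{\log(1/\sigma)}\Big)$$

times. We show below that a factorization costs $O(dw^{\alpha-1}h^2)$, that a trial with its test costs $O(dwh+nw\lambda^5/\sigma)$, and that each trial succeeds with probability at least $1/2$. These facts give the counts in Theorem 1.1.

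## 3 Proof of correctness

Arithmetic is exact in this section, so $\nu=0$.

### 3.1 Initialization

We have $C^{\mathsf T}\mathbf 1=0$ and $C^{\mathsf T}C=2I$. Hence the starting point satisfies $C^{\mathsf T}\mu=g$. Also $p=\mathbf 1$ and $1.5\tau_A\le\mu_i\le2.5\tau_A$. The point therefore lies in $\mathcal N(\tau_A,0)$.

### 3.2 Path-following

**Lemma 3.1 (Candidates).** *For every $\eta$, the step (3) leaves $Hx+g-C^{\mathsf T}\mu$ unchanged, and*

$$p(x^+)=\sqrt\tau\,(v+P\eta)/s,\qquad\mu^+=\sqrt\tau\,s\,(v+(I-P)\eta).$$

*Proof.* The formulas follow from $p=\sqrt\tau\,v/s$, $\mu=\sqrt\tau\,sv$ and $G\xi=P\eta$. Moreover,

$$C^{\mathsf T}(\mu^+-\mu)=\sqrt\tau\,E(G^{\mathsf T}\eta-\xi)=\sqrt\tau\,HE^{-1}\xi=H(x^+-x).\qquad\square$$

Thus $p(x^+)^{\mathsf T}\mu^+=\tau\varphi(\eta)$, where

$$\varphi(\eta)=(v+P\eta)^{\mathsf T}(v+(I-P)\eta)=\|v\|_2^2+v^{\mathsf T}\eta+\eta^{\mathsf T}P(I-P)\eta.$$

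By (2), $\varphi$ is convex.

**Lemma 3.2 (Factorization).** *Identity (4) holds, and its factors can be computed in $O(dw^{\alpha-1}h^2)$ operations.*

*Proof.* Appendix A.

We state the central result with a margin for the rounding errors of Section 4. Consider Algorithm 2 without step 4, with all required coordinates found, and with updates $y_i(1+\tilde r_i/k_i)$. Here $\tilde r$ and $k$ may be any vectors determined before the current $\vartheta$ is drawn. The vectors $z,\eta,r$ keep their exact meaning (7). Let $\tilde\rho$ be $\rho$ with $\tilde r$ in place of $r$. Define

$$\Psi_j=\|y^{(j)}+z^{(j)}\|_1+\frac1{2D}\sum_{j'<j}\|\tilde r^{(j')}\|_2^2,\qquad\kappa=\min\big(\{T\}\cup\{j:\Psi_j>\Lambda\}\big).$$

We call this process *admissible* if, in every round $j<\kappa$, the $k_i$ are integers and

$$\|\tilde r-r\|_2\le\frac1{8\Lambda t},\qquad\min\{D,\tilde\rho_i\}\le k_i\le\min\{D,4\tilde\rho_i\}.\tag{9}$$

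The exact process is admissible.

**Theorem 3.3 (Long step).** *Assume (2). An admissible process has $2\sigma/\Lambda\le y_i^{(j)}\le2\Lambda$ for all $j\le\kappa$, and*

$$\frac1D\sum_{j<\kappa}\|\tilde\rho^{(j)}\|_1\le T.\tag{10}$$

*With probability at least $0.74$, we have $\kappa=T$, the vectors $v+P\bar\eta$ and $v+(I-P)\bar\eta$ are positive, their product is at least $3\sigma\mathbf 1$, and $\varphi(\bar\eta)\le28\sigma N$.*

*Proof.* Appendix A.

By (9) and (10), the expected number of coordinate updates before round $\kappa$ is at most $4T=O(n\ell^2/\sigma)$.

**Theorem 3.4 (Trial).** *A trial, together with (3) and (6), costs $O(dwh+nw\lambda^5/\sigma)$ operations. With probability at least $1/2$, it is completed and its output has the properties in Theorem 3.3.*

*Proof.* Appendix A.

By Lemma 3.1, such an output passes (6). Every candidate that passes (6) lies in $\mathcal N(\sigma\tau,0)$, however it was found.

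### 3.3 Termination

**Lemma 3.5 ($\mathsf{tol}$-accurate solution).** *If $(x,\mu)\in\mathcal N(\tau,\nu)$ with $0<\tau\le\tau_E$ and $\nu\le\mathsf{tol}/4$, then $x$ satisfies (1).*

*Proof.* Appendix A.

## 4 Numerical stability

Write $u=\varepsilon_{\rm mach}$. We use the standard model without overflow or underflow. Reading a data entry, an arithmetic operation and a square root each commit a relative error of at most $u$.

Put $\Theta=2^L/\sigma\ge4$. We write $O^*(a)$ for a quantity of norm at most $\Theta^ca$, where the constant $c$ depends only on the multiplication routine. All method parameters and their reciprocals are $O^*(1)$. Throughout this section $u\le\Theta^{-c_0}$, with $c_0$ sufficiently large.

### 4.1 Initialization

The vectors $g$ and $\mu$ are computed with error $O^*(u)$. The inequalities in Section 3.1 leave a margin of at least $\tau_A/2$. So the stored starting point lies in $\mathcal N(\tau_A,\nu)$ with $\nu=O^*(u)$.

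### 4.2 Path-following

Let the stored iterate lie in $\mathcal N(\tau,\nu)$, with $\tau_E\le\tau\le\tau_A$ and $\nu\le1$. The symbols $s,v,E,G,P,K$ denote the exact quantities at this iterate.

**Lemma 4.1 (Boundedness).** *The entries of $p,\mu,s,v$, the diagonal entries of $E$, and all their reciprocals are $O^*(1)$. Moreover, $\|K\|_2=O^*(1)$ and $\|K^{-1}\|_2\le1$.*

*Proof.* Appendix B.

Recursive inversion can multiply the error by a power of the condition number on every level, cf. [9]. We prevent this by one refinement step per level.

**Theorem 4.2 (Stable factorization).** *All factors in (4) and (5) can be computed with error $O^*(u)$ in $O(dw^{\alpha-1}h^2)$ operations.*

*Proof.* Appendix B.

**Theorem 4.3 (Stable long step).** *With these computed factors, a trial obeys the cost bound of Theorem 3.4. With probability at least $1/2$, its candidate passes the computed test (6). Every accepted candidate lies in $\mathcal N(\sigma\tau,\nu+O^*(u))$.*

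*Proof.* Appendix B.

### 4.3 Termination

The constants above do not depend on the iteration number. By induction, $\nu\le(M+1)\,O^*(u)$ throughout the run, provided this bound is at most $1$. If it is at most $\mathsf{tol}/4$, Lemma 3.5 applies to the returned vector.

### 4.4 Sufficiently small value of $\varepsilon_{\rm mach}$

Both $M$ and $1/\mathsf{tol}$ are $O^*(1)$. The requirement in Section 4.3 therefore has the form $u\le\Theta^{-c}$. So do the finitely many requirements in Appendix B. Let $c_0$ be the largest of these exponents. Theorems 4.2 and 4.3, Lemma 3.5 and the count of $M$ in Section 2 then prove Theorem 1.1. $\square$

## 5 Conclusions

The guarantees of [1] can be kept while the barrier parameter falls by an arbitrary prescribed factor per factorization. The remaining work per long step is, up to logarithms, that of $1/\sigma$ products with the stored inverse. Convex quadratic programs of any treewidth can thus be solved stably at the cost of $O(L)$ factorizations, up to logarithmic factors.

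The constants were chosen for short proofs and are too large for direct use. We do not know whether the same operation count is possible without randomization.

## Appendix A: Proofs of the correctness section

### A.1 Proof of Lemma 3.2

By block inversion, $K_{VV}^{-1}$ is the sum of $K_{RR}^{-1}$, padded with zeros, and the term of $V$ in (4). The matrix $K_{RR}$ is block diagonal, with one block per child. Induction from the leaves proves (4). It also shows that $K_{RR}^{-1}$ is the sum of the terms of the proper descendants of $V$.

We compute from the leaves upwards. Cut all matrices into $w\times w$ blocks. Applying the term of a descendant $V'$ to $w$ columns or rows then costs $O((|V'|+w)w^{\alpha-1})$. Every parent has more than $w$ elements and at most two children. Hence $\sum(|V'|+w)\le3|V|$ on each level below $V$. So $X_V$, $Y_V$ and $\Sigma_V$ cost $O(h|V|w^{\alpha-1})$.

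Recursive block inversion of $\Sigma_V$ costs $O(|S|^\alpha)=O(|V|w^{\alpha-1})$. Finally, $\sum_V|V|\le hd$. $\square$

### A.2 Proof of Theorem 3.3

Recall that $t=64\ell/\sigma$, $\Lambda=1600N\ell$, $D=8\Lambda$ and $T=Dt$. By (7),

$$v+P\eta=y+r,\qquad v+(I-P)\eta=z-r.\tag{11}$$

Taking the scalar product of these vectors gives

$$(y-z)^{\mathsf T}r+\|r\|_2^2=4\sigma N-\varphi(\eta).\tag{12}$$

Also $\Psi_0\le3N$, so $\kappa\ge1$.

*Step 1: deterministic bounds.* Let $j<\kappa$. Then $\|y+z\|_1\le\Lambda$, and

$$\|r\|_2\le3\|v\|_2+2\Lambda\le3\Lambda-1,\qquad\|\tilde r\|_2\le3\Lambda.$$

By (9), either $k_i=D$ or $k_i\ge\tilde\rho_i$. In both cases

$$k_i\ge4z_i,\qquad|\tilde r_i|/k_i\le1/2.$$

An update therefore keeps $y_i,z_i$ positive and at most doubles them. Since $y_iz_i=4\sigma$,

$$2\sigma/\Lambda\le y_i^{(j)},z_i^{(j)}\le2\Lambda\qquad(j\le\kappa).\tag{13}$$

Using $\Psi_{\kappa-1}\le\Lambda$ and treating the last round separately, we get

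$$\frac1D\sum_{j<\kappa}\|\tilde r^{(j)}\|_2^2\le2\Lambda+\frac{9\Lambda^2}{D}\le4\Lambda.\tag{14}$$

The left side of (10) is thus at most $t(N+4\Lambda)+512\Lambda/\sigma\le8\Lambda t=T$.

*Step 2: drift of the potential.* In a round $j<\kappa$, coordinate $i$ is updated with probability $k_i/D$. Only these marginal probabilities are used. Write $\mathbb E_j$ for expectation given the past. For $|\delta|\le1/2$ we have $(1+\delta)^{-1}\le1-\delta+2\delta^2$. Hence

$$\mathbb E_j\,y_i^{(j+1)}=y_i\Big(1+\frac{\tilde r_i}D\Big),\qquad\mathbb E_j\,z_i^{(j+1)}\le z_i\Big(1-\frac{\tilde r_i}D+\frac{2\tilde r_i^2}{Dk_i}\Big).\tag{15}$$

Since $k_i\ge4z_i$, summing over $i$ gives

$$D\,(\mathbb E_j\Psi_{j+1}-\Psi_j)\le(y-z)^{\mathsf T}\tilde r+\|\tilde r\|_2^2\le4\sigma N-\varphi(\eta^{(j)})+\frac1t.$$

The last inequality is (12), because replacing $\tilde r$ by $r$ changes the middle expression by at most $7\Lambda\|\tilde r-r\|_2\le1/t$.

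Put $F=D^{-1}\sum_{j<\kappa}\varphi(\eta^{(j)})$. Summing up to the bounded stopping time $\kappa$ yields

$$\mathbb E[\Psi_\kappa+F]\le3N+4\sigma Nt+1=256N\ell+3N+1.\tag{16}$$

*Step 3: the accumulated residual.* Define

$$a=\frac1D\sum_{j<\kappa}r^{(j)},\qquad\tilde a=\frac1D\sum_{j<\kappa}\tilde r^{(j)},\qquad\beta_i=\sum_{j<\kappa}\frac{2(\tilde r_i^{(j)})^2}{Dk_i^{(j)}}.$$

By (9), $\|a-\tilde a\|_\infty\le1$. Also $1/k_i\le1/\tilde\rho_i+1/D$ and $2\tilde r_i^2/\tilde\rho_i\le\sigma/64$. With (14), this gives

$$\beta_i\le\frac{t\sigma}{64}+\frac{8\Lambda}D=\ell+1.$$

Consider $y_i\exp(-\tilde a_i)$ and $z_i\exp(\tilde a_i-\beta_i)$, with the sums taken up to the current round. By (15) and $1+\delta\le\exp\delta$, both are supermartingales until $\kappa$. Their initial values are $1$ and $4\sigma$. The lower bound in (13) now gives

$$\mathbb E\exp(-\tilde a_i)\le\frac\Lambda{2\sigma},\qquad\mathbb E\exp(\tilde a_i)\le2\Lambda\exp(\ell+1).$$

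Sum over $i$ and both signs:

$$\mathbb E\exp\|a\|_\infty\le\frac{2N\Lambda}\sigma\exp(\ell+2)\le\exp(2\ell).$$

The last inequality holds because $\exp(\ell)/\ell\ge2^\ell\ge2^{20}N^2/\sigma^2$. Jensen's and Markov's inequalities imply

$$\mathbb E\|a\|_\infty\le2\ell,\qquad\Pr\big(\|a\|_\infty>3\ell\big)\le\exp(-\ell)<0.01.\tag{17}$$

*Step 4: mixing with the current iterate.* Take any $t_0\ge\|a\|_\infty$, and put

$$t_1=t_0+\kappa/D,\qquad\eta'=\frac1{Dt_1}\sum_{j<\kappa}\eta^{(j)}.$$

Since $v\ge\mathbf 1$, we have $t_0v\pm a\ge0$. Summing (11) therefore gives

$$v+P\eta'\ge\frac1{Dt_1}\sum_{j<\kappa}y^{(j)}>0,\qquad v+(I-P)\eta'\ge\frac1{Dt_1}\sum_{j<\kappa}z^{(j)}>0.\tag{18}$$

In particular $\varphi(\eta')\ge0$. The vector $\eta'$ is a convex combination of $0$ and the $\eta^{(j)}$. By convexity of $\varphi$,

$$0\le t_1\varphi(\eta')\le t_0\|v\|_2^2+F.\tag{19}$$

*Step 5: conclusion.* Let $Z=\Psi_\kappa+F+\|a\|_\infty\|v\|_2^2$. Taking $t_0=\|a\|_\infty$ in (19) shows that $Z\ge\Psi_\kappa\ge0$. By (2), (16) and (17),

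$$\mathbb EZ\le384N\ell+3N+1\le\Lambda/4.$$

So with probability at least $0.74$, both $Z\le\Lambda$ and $\|a\|_\infty\le3\ell$ hold.

On this event $\Psi_\kappa\le\Lambda$, which forces $\kappa=T$. Also $F\le Z\le\Lambda$. Choose $t_0=3\ell$, so that $\eta'=\bar\eta$. By Cauchy–Schwarz, the product of the two vectors in (18) is componentwise at least

$$4\sigma\Big(\frac t{t+3\ell}\Big)^2\ge3\sigma.$$

Finally, (19) gives $\varphi(\bar\eta)\le(192N\ell+1600N\ell)/t=28\sigma N$. $\square$

### A.3 Proof of Theorem 3.4

*Cost.* An entry of $r$ can be evaluated in $O(wh)$ operations. A change of one $y_i$ can be entered into all $\psi_V$ at the same cost.

Any two nodes of the search tree are nested or disjoint. Hence

$$\Phi_Jr_J=\Big[\Phi_J(v-y)_J+\sum_{I_V\subseteq J}(\Phi U_V)\psi_V\Big]+\sum_{I_V\supsetneq J}\big(\Phi_J(U_V)_J\big)\psi_V,\tag{20}$$

where $(U_V)_J$ consists of the rows in $J$.

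We precompute $\Phi_J(U_V)_J$ for all pairs with $J\subseteq I_V$, by adding from the leaves upwards. This costs $O(k_\Phi w\sum_V|I_V|)=O(Nw\lambda^2)$. At each node $J$ we store the bracket in (20) and the sum of $y+z$ over $J$. These are initialized within the same cost.

The bracket at an inner node $J$ is the sum of the brackets at its children and the terms with $I_V=J$. A change of $y_i$ affects only nodes $J\ni i$. We recompute these from the leaf upwards in $O(k_\Phi(wh+h'))=O(w\lambda^2)$ operations. The last sum in (20) has at most $h$ terms, so evaluating $\hat m_J$ also costs $O(w\lambda^2)$.

The budget limits a trial to $O(h'T)=O(n\lambda^3/\sigma)$ evaluations and updates. Together these cost $O(nw\lambda^5/\sigma)$. Forming and testing the candidate by means of (4) costs $O(dwh)$.

*Success probability.* Define a *reference process* that uses the same draws $\vartheta$, inspects every coordinate in every round, and stops at $\kappa$. It is admissible and independent of $\Phi$.

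For each fixed vector $f$, the sign matrix satisfies

$$\tfrac12\|f\|_2^2\le\|\Phi f\|_2^2/k_\Phi\le\tfrac32\|f\|_2^2$$

except with probability $2\exp(-k_\Phi/24)$ [10]. Apply this to the at most $2NT$ vectors $r_J^{(j)}$ of the reference process, padded with zeros. Put $m_J=\sum_{i\in J}\tilde\rho_i$. With probability at least $0.9$,

$$m_J/3\le\hat m_J\le2m_J\qquad\text{for all }J\text{ and all }j<\kappa.\tag{21}$$

Assume (21). If $k_i\ge\vartheta$ and $i\in J$, then $12\hat m_J\ge4\tilde\rho_i\ge\vartheta$. The search thus finds every required coordinate, and the check at the leaves rejects all others. By induction, the trial coincides with the reference process until round $\kappa$ or until the budget runs out. By (13), it is not abandoned for any other reason during that time.

Under (21), an opened node satisfies $\vartheta\le24m_J$. In the reference process, the expected number of pairs $(j,J)$ with $j<\kappa$ and $\vartheta\le24m_J$ is at most

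$$\frac{24h'}D\,\mathbb E\sum_{j<\kappa}\|\tilde\rho^{(j)}\|_1\le24h'T.$$

This number exceeds the budget with probability at most $0.1$. With Theorem 3.3, the success probability is at least $0.74-0.1-0.1>1/2$. $\square$

### A.4 Proof of Lemma 3.5

Since $p(x)>0$, we have $\|x\|_\infty<1$ and $\mu>0$. By convexity,

$$q_\omega(x)-q_\omega(x^\star)\le(Hx+g)^{\mathsf T}(x-x^\star)\le\mu^{\mathsf T}\big(p(x)-p(x^\star)\big)+2\nu\le64N\tau+2\nu\le\mathsf{tol}.$$

Equivalently,

$$q(x)+\frac{\|Ax-b\|_2^2-\chi^2}{2\omega}\le q(x^\star)+\mathsf{tol}.$$

The fraction is nonnegative, which proves the bound on $q(x)$. On the box $|q|\le C_q$, and $C_q\ge1$. Hence

$$\|Ax-b\|_2^2\le\chi^2+6\omega C_q\le\chi^2+\mathsf{tol}^2.\qquad\square$$

## Appendix B: Proofs of the stability section

### B.1 Proof of Lemma 4.1

From $p_i\le2$ we get $\mu_i\ge\tau/2$. For each $i\le n$, one of $p_i,p_{n+i}$ is at least $1$, so its multiplier is at most $64N\tau$. Furthermore,

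$$|\mu_i-\mu_{n+i}|\le\|Hx+g\|_\infty+\nu=O^*(1).$$

Thus $\mu=O^*(1)$ and $1/p_i\le\mu_i/\tau=O^*(1)$. The bounds on $s,v,E,K$ follow from their definitions. The bound on $K^{-1}$ follows from $K+K^{\mathsf T}\succeq2I$. $\square$

### B.2 Proof of Theorem 4.2

Call a matrix $B$ *$\theta$-positive* if the symmetric parts of both $B$ and $B^{-1}$ are at least $\theta I$. Then $\|B\|_2,\|B^{-1}\|_2\le1/\theta$.

A lower bound $\theta I$ on the symmetric part passes to principal submatrices. It also passes to a Schur complement $\Sigma$, because $f_2^{\mathsf T}\Sigma f_2=f^{\mathsf T}Bf$ for $f=(-B_{11}^{-1}B_{12}f_2,\,f_2)$. Inversion exchanges principal submatrices and Schur complements. Both operations therefore preserve $\theta$-positivity.

We have $K^{-1}+K^{-\mathsf T}=K^{-\mathsf T}(K+K^{\mathsf T})K^{-1}$. So $K$ is $\theta_0$-positive with $\theta_0=\|K\|_2^{-2}$, and $1/\theta_0=O^*(1)$. In particular, all exact factors are $O^*(1)$. By Lemma 4.1, $K$ and $G$ are formed with error $O^*(u)$.

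For $\theta\ge\theta_0/2$, a sufficiently small perturbation of size $\epsilon$ changes the inverse by $O^*(\epsilon)$. It therefore lowers $\theta$ by at most $O^*(\epsilon)$.

*Dense blocks.* We first show that a stored $(3\theta_0/4)$-positive matrix $B$ of order $k\le d$ can be inverted with error $O^*(u)$ in $O(k^\alpha)$ operations.

Split $B$ into halves. Invert $B_{11}$ recursively, form the Schur complement, and invert that recursively. Assemble an approximate inverse $\tilde B$ by the block formula. Return the Newton–Schulz correction

$$\tilde B+\tilde B(I-B\tilde B).$$

There are two recursive calls and a fixed number of products, so the cost is $O(k^\alpha)$.

Put $\epsilon=\Theta^{c_1}u$. We claim inductively that each call inverts its own stored input with error at most $\epsilon$. Given this for the two subcalls, the Schur complement and $\tilde B$ have error $O^*(\epsilon)$. The exact correction has error $-(\tilde B-B^{-1})B(\tilde B-B^{-1})$. The returned matrix thus has error

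$$O^*(\epsilon^2)+O^*(u).\tag{22}$$

The exponents hidden in (22) depend neither on $c_1$ nor on the level. Choose $c_1$ so that the second term is at most $\epsilon/2$. Then choose $c_0$ so that the first term is too.

Each descent in the recursion lowers the positivity constant by at most $O^*(\epsilon)$. These losses add over $O(\log2d)$ levels. For large $c_0$, all inputs therefore remain $(\theta_0/2)$-positive, which completes the induction.

*The dissection tree.* Put $\epsilon'=\Theta^{c_2}u$ with $c_2\ge c_1$. We claim that all $X_V,Y_V$ can be computed with error at most $\epsilon'$. Whenever this holds at a node, its $\Sigma_V$ has error $O^*(\epsilon')$. The dense routine then gives $\Sigma_V^{-1}$ with error $O^*(\epsilon')$. At a leaf, $X_V$ and $Y_V$ are empty.

Suppose the claim holds below $V$. The stored factors of the descendants represent a matrix $\tilde B=K_{RR}^{-1}+O^*(\epsilon')$. Compute

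$$X^0=\tilde BK_{RS},\qquad X^1=X^0+\tilde B\,(K_{RS}-K_{RR}X^0).$$

Without further rounding, $X_V-X^1=(I-\tilde BK_{RR})^2X_V$. The computed $X^1$ therefore has error $O^*(\epsilon'^2)+O^*(u)$. As in (22), suitable $c_2$ and $c_0$ make this at most $\epsilon'$. The matrix $Y_V$ is treated by transposition.

It remains to check the cost of the product with $K_{RR}$. Every nonzero of $K_{RR}$ has one index in the separator of some descendant $V'$ and the other in $V'$. So this product obeys the same block count as a product with $\tilde B$, and the bound of Lemma 3.2 is unchanged. $\square$

### B.3 Proof of Theorem 4.3

*The reference process.* Let the reference process of Appendix A.3 use the same floating-point evaluations and updates as the trial. It is still independent of $\Phi$, because the sketches enter neither $y$, nor $\psi_V$, nor $k$. The exact vectors (7) are now defined from the stored $y$.

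Before round $\kappa$, the vectors $y,z,\eta$ are $O^*(1)$. Each $\psi_V$ is changed at most $NT=O^*(1)$ times, by adding a multiple of a column of $W_V$. Each change contributes an error $O^*(u)$, and these errors add. Hence $\psi_V=W_V\eta+O^*(u)$. All computed entries of $r$ and $\rho$ therefore have error $O^*(u)$.

Let $y_i^+$ be the number that would be stored if coordinate $i$ were updated. Define

$$\tilde r_i=k_i\,(y_i^+/y_i-1).$$

This number is determined before $\vartheta$ is drawn, and the stored update is exactly $y_i(1+\tilde r_i/k_i)$. Since $k_i\le D$, we have $\tilde r=r+O^*(u)$. The computed $\rho_i$ is thus within $O^*(u)$ of $\tilde\rho_i\ge1$. Consequently, the ceiling of twice the computed value lies between $\tilde\rho_i$ and $4\tilde\rho_i$. For large $c_0$ this proves (9), so the reference process is admissible.

*Success.* The computed estimates (8) also have error $O^*(u)$. Since $m_J\ge1$, the sketch factors $1/2$ and $3/2$ still imply (21). The proof of Theorem 3.4 now applies unchanged.

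On its success event, the exact candidate for the exact average $\bar\eta$ has positive slacks, products at least $3\sigma\tau$, and gap at most $28N\sigma\tau$. Its multipliers are $O^*(1)$, so the reciprocals of its slacks are $O^*(1)$ as well. The computed candidate differs from it by $O^*(u)$. Since $1/(\sigma\tau)=O^*(1)$, the computed test (6) is passed.

*Accepted candidates.* Consider any completed trial, whether or not the success event occurred. Step 4 of Algorithm 2 ensures that its output $\eta$ is $O^*(1)$. The stored candidate is therefore within $O^*(u)$ of the exact candidate (3) for this $\eta$. By Lemma 3.1, $\|Hx+g-C^{\mathsf T}\mu\|_1$ grows by at most $O^*(u)$.

The computed slacks $1\pm x_i^+$ have the correct signs. If the test is passed, all products are positive. The products and their sum are then computed with relative error $O(Nu)$. The factors of two between (6) and the definition of $\mathcal N$ absorb these errors. Hence the stored candidate lies in $\mathcal N(\sigma\tau,\nu+O^*(u))$. $\square$

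## Appendix C: Method parameters

**Outer iteration.** Each parameter below is a power of two in the stated interval. The intervals are wide enough for the choice to be made from rounded values.

| Parameter | Interval | Role |
|---|---|---|
| $C_q$ | $[1,4]\cdot(1+n\lVert Q\rVert_F+n\lVert c\rVert_2)$ | bound on $\lvert q\rvert$ over the box |
| $\omega$ | $[\tfrac14,1]\cdot\mathsf{tol}^2/(8C_q)$ | penalty parameter |
| $\tau_A$ | $[1,4]\cdot(1+\lVert g\rVert_\infty)$ | initial barrier parameter |
| $\tau_E$ | $[\tfrac14,1]\cdot\mathsf{tol}/(128N)$ | final barrier parameter |

In particular, $\log(\tau_A/\tau_E)=O(L)$.

**Trial.** These parameters are integers.

| Parameter | Value | Role |
|---|---|---|
| $\ell$ | $20+2\lceil\log_2(N/\sigma)\rceil$ | scale of the accumulated residual |
| $t$ | $64\ell/\sigma$ | total averaging weight |
| $\Lambda$ | $1600N\ell$ | bound on the potential |
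| $D$ | $8\Lambda$ | rounds per unit of weight |
| $T$ | $Dt$ | number of rounds |
| $k_\Phi$ | $24\lceil\log_2(40NT)\rceil$ | number of rows of the sketch |
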